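\documentclass[10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\post}[1]{\textup{\textbf{(ESF#1)}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lex}{\operatorname{lex}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}

\begin{document}

\title{Impossibility in Belief Merging beyond the Standard Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mata D\'iaz and Pino P\'erez proved that a basic fusion operator on epistemic states is dictatorial if it satisfies Standard Domain, Pareto and Independence. Standard Domain requires every ranking of every three interpretations to occur. We keep this requirement only for the rankings that contain a tie. In that form it holds for every Katsuno--Mendelzon revision of formulas that is invariant under exchanging variables with their negations. Under this weaker assumption, over a finite language with at least two variables, we prove that Pareto and Independence force a dictator if and only if, for every ordered pair of interpretations, some epistemic state ranks a third one strictly below the first and strictly above the second. With Unanimity in place of Pareto, the exact condition is that at least one epistemic state has three or more levels of plausibility. Finally, we replace Pareto by the postulate that jointly consistent beliefs are merged by conjunction. For that case we give an exact criterion that covers every revision satisfying the Maximality Condition, with no further domain assumption.
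\end{abstract}

\hspace*{0.45cm}{\sf Keywords:} Belief merging, epistemic states, Arrow's theorem, restricted domains

\section{Introduction}

A merging operator turns the possibly conflicting beliefs of several agents into a single consistent view. By the representation theorems of logic-based merging \cite{KP02}, a rational operator does so by aggregating total preorders over interpretations, which exposes it to Arrow's theorem \cite{Ar63}. Mata D\'iaz and Pino P\'erez made this precise for abstract epistemic states. Their main result \cite[Theorem~6]{MP16} is that a basic fusion operator satisfying Standard Domain, Pareto and Independence is dictatorial.

The reach of that theorem is limited by Standard Domain, which asks that all thirteen total preorders on any three interpretations be induced by epistemic states. The same authors show that it cannot hold when the states are formulas over two variables and each formula ranks exactly its models highest \cite[Theorem~4]{MP16}. It also fails for Dalal's revision \cite{Da88}. Our aim is to determine when the impossibility survives in such situations.

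Social Choice Theory offers several results on restricted domains. For preferences with ties, the usual extension of Arrow's theorem is to saturating domains \cite{KMS79,LW11}. It relies on \emph{free triples}, that is, triples on which all rankings occur. For preferences without ties, Kalai and Muller \cite{KM77} characterized the domains that admit nondictatorial rules with linear outcomes; see \cite{STV03,BCT15,OS07} for later developments. In that setting Kalai and Ritz \cite{KR78} found a simple way of avoiding dictatorship, namely an \emph{inseparable ordered pair} of alternatives (see also \cite{BCT18}). At the other extreme, on preferences with at most two levels, majority voting is transitive \cite{In64,MM15}. Related results on two-level preferences appear in \cite{SS06} and, for lotteries, in \cite{BB20}. The domains produced by belief revision lie between these cases: they contain many ties, they usually have more than two levels, and they may have no free triple.

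In this work we first retain only the clauses of Standard Domain that concern rankings with a tie. These clauses hold automatically for the revisions of formulas in the sense of \cite{KM91} that treat a variable and its negation alike. We prove that, under them, \emph{Pareto and Independence force a dictator exactly when there is no inseparable ordered pair} (Theorem~\ref{main}). Thus one strict ranking for each ordered pair replaces six strict rankings for each triple, and no weaker condition would do. The theorem contains \cite[Theorem~6]{MP16}, and it applies to spaces of formulas without any free triple. The next example shows the role of inseparable pairs.

\begin{example}
Two analysts report on two atomic facts. Each ranks the interpretations by their Hamming distance to her report. No report places an interpretation strictly between $00$ and $10$. The group may therefore adopt the ranking of the first analyst, with ties suitably broken, except that $00$ goes above $10$ only if both analysts agree. The exception swaps two neighbours, so it creates no cycle, and neither analyst is a dictator.
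\end{example}

We then study two other forms of the agreement requirement. Under the same clauses on ties, Unanimity and Independence force a dictator exactly when some state has at least three levels (Theorem~\ref{unan}). This sharpens \cite[Corollary~2]{MP16}. For the merging postulate \post{6} we obtain an exact criterion assuming only the Maximality Condition (Theorem~\ref{cons}). In both cases, when a dictator is forced, we describe all the remaining operators at the level of beliefs.

Some ingredients are borrowed. The nondictatorial operator in Theorem~\ref{main} is the construction of Kalai and Ritz, applied after breaking ties; the new part is that nothing escapes dictatorship when this construction is unavailable. Reducing to two agents by identifying agents or freezing a preference is an idea from \cite{KM77}, which we adapt to ties. The graph in Theorem~\ref{cons} is modelled on the decisiveness implications of \cite{KM77,STV03}. Deriving neutrality from respect for unanimous indifference is a standard step \cite{Se70}, and hierarchies of dictators are well known on the unrestricted domain \cite{LR57,MT12}.

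Section~\ref{prelim} fixes the notation, and Section~\ref{operators} recalls the operators and their semantics. Section~\ref{results} presents the domain postulates and the three theorems. Section~\ref{examples} applies them to concrete revisions, and Section~\ref{final} discusses what remains open. Appendix~\ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelim}

Let $\mathcal P$ be a finite set of at least two propositional variables, and let $\W=\{0,1\}^{\mathcal P}$ be the set of interpretations. A total preorder $\succeq$ over $\W$ has a strict part $\succ$ and an indifference $\simeq$, whose classes are its \emph{levels}. We write $\max(A,\succeq)$ for the set of highest elements of $A$, and $\max(\succeq)$ when $A=\W$. We put ${\succeq^{1}}={\succeq}$ and denote the reverse preorder by $\succeq^{-1}$. The total preorder $\lex(\succeq_1,\dots,\succeq_k)$ compares two interpretations as does the first $\succeq_i$ that is not indifferent between them, and ties them if there is none.

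A \emph{pattern} is a total preorder on three distinct interpretations. We write its levels from top to bottom, separated by bars. For instance, $abc$ means $a\simeq b\simeq c$, and $a|bc$ means $a\succ b\simeq c$. Ordered pairs always have distinct entries.

\begin{definition}[Epistemic space \cite{BKPP00,MP16}]
An epistemic space consists of a set $\mathcal E$ of epistemic states and a map $B$ from $\mathcal E$ to consistent formulas, such that every consistent formula is equivalent to some $B(E)$.
\end{definition}

We write $\mods{E}$ for the set of models of $B(E)$. The agents form a well ordered set $\mathcal S$ with at least two elements. A \emph{society} is a finite nonempty set $N\subseteq\mathcal S$, and an \emph{$N$-profile} is a family $\Phi=(E_i)_{i\in N}$ of states. Two profiles are equivalent, $\Phi\equiv\Phi'$, if they give the same tuple when their agents are listed in increasing order. A profile with one agent is identified with its state.

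\section{Fusion operators and their revisions}\label{operators}

\subsection{Postulates}

A combination operator $\nabla$ maps a profile $\Phi$ and a state $E$, the integrity constraint, to a state $\nabla(\Phi,E)$. We abbreviate $\mods{\nabla(\Phi,E)}$ to $\mods{\Phi,E}$. The postulates below come from \cite{MP16} and are written here in terms of models. The operator is a \emph{basic fusion operator} if it satisfies the first four.

\begin{description}
\item[(ESF1)] $\mods{\Phi,E}\subseteq\mods{E}$.
\item[(ESF2)] If $\Phi\equiv\Phi'$ and $\mods{E}=\mods{E'}$, then $\mods{\Phi,E}=\mods{\Phi',E'}$.
\item[(ESF3)] If $\mods{E}=\mods{E'}\cap\mods{E''}$, then $\mods{\Phi,E'}\cap\mods{E''}\subseteq\mods{\Phi,E}$.
\item[(ESF4)] The inclusion in \post{3} is an equality whenever its left side is nonempty.
\end{description}

We also need one merging postulate and four social ones: Unanimity, Pareto, Independence and Dictatorship. Here $\Phi=(E_i)$ and $\Phi'=(E_i')$ range over the profiles of a society $N$.

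\begin{description}
\item[(ESF6)] If $\mods{E}\cap\bigcap_{i\in N}\mods{E_i}$ is nonempty, then it equals $\mods{\Phi,E}$.
\item[(ESF-U)] If all the $E_i$ are equal, then $\mods{\Phi,E}=\mods{E_i,E}$.
\item[(ESF-P)] If the sets $\mods{E_i,E}$ have a common element and are all disjoint from $\mods{E'}$, then $\mods{\Phi,E}$ is disjoint from $\mods{E'}$.
\item[(ESF-I)] If $\mods{E_i,E'}=\mods{E_i',E'}$ for all $i\in N$ and all $E'$ with $\mods{E'}\subseteq\mods{E}$, then $\mods{\Phi,E}=\mods{\Phi',E}$.
\item[(ESF-D)] Every society has a member $d$, its dictator, with $\mods{\Phi,E}\subseteq\mods{E_d,E}$ for all $\Phi$ and $E$.
\end{description}

\subsection{Representation}

The following statement is the only external result used in our proofs. It collects Theorem~1 and Propositions 2, 5, 7, 8 and 10 of \cite{MP16}.

\begin{proposition}[Mata D\'iaz and Pino P\'erez]\label{rep}
A combination operator is a basic fusion operator iff there is an assignment $\Phi\mapsto{\succeq_\Phi}$ of total preorders over $\W$, equal on equivalent profiles, with $\mods{\Phi,E}=\max(\mods{E},\succeq_\Phi)$. The assignment is unique, and:
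\begin{enumerate}
\item[(i)] \post{6} holds iff $\max(\succeq_\Phi)=\bigcap_i\mods{E_i}$ whenever this intersection is nonempty;
\item[(ii)] \post{-U} holds iff ${\succeq_\Phi}={\succeq_{E_i}}$ whenever all the $E_i$ are equal;
\item[(iii)] \post{-P} holds iff $a\succ_\Phi b$ whenever $a\succ_{E_i}b$ for all $i$;
\item[(iv)] \post{-I} holds iff, in each society, the restriction of $\succeq_\Phi$ to any $\{a,b\}$ depends only on the restrictions of the $\succeq_{E_i}$ to $\{a,b\}$;
\item[(v)] \post{-D} holds iff each society has a member $d$ such that $a\succ_{E_d}b$ always implies $a\succ_\Phi b$.
\end{enumerate}
\end{proposition}

On profiles with one agent, fusion is revision by the constraint. Domain postulates concern only this part of an operator, so we give it a name.

\begin{definition}[Revision]
A revision is a map $\rho:E\mapsto{\succeq_E}$ from $\mathcal E$ to total preorders over $\W$. An extension of $\rho$ is a basic fusion operator whose assignment agrees with $\rho$ on profiles with one agent. The revision satisfies the Maximality Condition if $\max(\succeq_E)=\mods{E}$ for every $E$.
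\end{definition}

Every basic fusion operator extends exactly one revision. We denote the image of $\rho$ by $\D$, and call a pattern \emph{realized} if it is the restriction of a member of $\D$. Under the Maximality Condition all patterns $abc$ and $ab|c$ are realized, by states whose sets of models are $\{a,b,c\}$ and $\{a,b\}$.

\section{Impossibility on weaker domains}\label{results}

\subsection{Domain postulates}

Standard Domain, \post{-SD}, has four clauses in \cite{MP16}. They say that, for all distinct $a,b,c$, the patterns $abc$, $ab|c$, $a|bc$ and $a|b|c$ are realized. We call the first three clauses \emph{Tie Domain}, and we consider two weakenings of the fourth, \emph{Separation} and \emph{Gradation}.

\begin{description}
\item[(ESF-TD)] For all distinct $a,b,c$, the patterns $abc$, $ab|c$ and $a|bc$ are realized.
\item[(ESF-S)] For every ordered pair $(a,c)$ there is some $b$ such that $a|b|c$ is realized.
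\item[(ESF-G)] At least one pattern of the form $a|b|c$ is realized.
\end{description}

When $a|b|c$ is realized we say that $b$ \emph{separates} $(a,c)$. In logical terms, some state revised by a constraint with models $a,b$ retains only $a$, and revised by a constraint with models $b,c$ retains only $b$. Clearly \post{-SD} implies \post{-TD} and \post{-S}, and \post{-S} implies \post{-G}. Under the Maximality Condition, \post{-G} fails only for the \emph{drastic revision}, which ties all the interpretations outside $\mods{E}$.

When \post{-TD} is not assumed, we use a graph that records how the power to win a conflict passes from one pair to another.

\begin{definition}[Propagation graph]
The vertices of the directed graph $\Gamma_\rho$ are the ordered pairs of interpretations. Whenever $c|a|b$ or $c|ab$ is realized, $\Gamma_\rho$ has the arcs $(c,a)\to(c,b)$ and $(b,c)\to(a,c)$. It has no other arcs.
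\end{definition}

Since $|\W|\geq3$, any ordered pair can be turned into any other by changing one entry at a time. Hence \post{-TD} makes $\Gamma_\rho$ strongly connected.

\subsection{Rules and societies of two agents}

Fix a revision $\rho$ that realizes all patterns $abc$ and $ab|c$. The \emph{sign} of a preorder on $(a,b)$ is $1$, $0$ or $-1$ according as $a\succ b$, $a\simeq b$ or $b\succ a$. All three signs occur in $\D$ on every pair. We write $\one_X$ for the indicator vector of a set $X$ of agents.

\begin{definition}[Rules]
A rule for a finite nonempty set $N$ is a map $F$ from $\D^N$ to total preorders over $\W$ such that the sign of the outcome on each pair $(a,b)$ is a function $f_{ab}(u)$ of the vector $u\in\{-1,0,1\}^N$ of individual signs on $(a,b)$. The rule is
\begin{itemize}
\item Paretian if always $f_{ab}(\one_N)=1$;
\item unanimous if it is Paretian and always $f_{ab}(0)=0$;
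\item strongly Paretian if it is unanimous and always $f_{ab}(\one_X)=1$ for $X\neq\emptyset$.
\end{itemize}
An agent $d$ is a dictator of $F$ if $u_d=1$ always implies $f_{ab}(u)=1$.
\end{definition}

Note that $f_{ba}(-u)=-f_{ab}(u)$, and that a rule has at most one dictator. Rules are the semantic counterpart of independent extensions.

\begin{proposition}\label{rules}
An extension of $\rho$ satisfying \post{-I} is given on each society by a rule applied to $(\succeq_{E_i})_i$. Conversely, any choice of one rule for each $\{1,\dots,n\}$, $n\geq2$, defines such an extension. The extension satisfies \post{-P}, \post{-U} or \post{-D} iff all its rules are Paretian, are unanimous or have a dictator, respectively. Under the Maximality Condition, it satisfies \post{6} iff all its rules are strongly Paretian.
\end{proposition}

The propagation lemmas of \cite{MP16} work inside a free triple, so they are unavailable here. The next result replaces them by a global argument. We consider the pairs on which both agents can be overruled, show that they form an acyclic relation, and use Separation to split each of them in two. In a finite set this cannot go on forever.

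\begin{proposition}[Two agents]\label{two}
If $\rho$ satisfies \post{-TD} and \post{-S}, then every Paretian rule for two agents has a dictator.
\end{proposition}

Passing to larger societies requires only the patterns with ties.

\begin{proposition}[Reduction]\label{reduction}
Let $\rho$ satisfy \post{-TD}. If every Paretian rule for two agents has a dictator, then every Paretian rule has a dictator.
\end{proposition}

\subsection{Impossibility results}

We call an operator \emph{nowhere dictatorial} if no society with at least two agents has a dictator.

\begin{theorem}[Main theorem]\label{main}
Let $\rho$ be a revision satisfying \post{-TD}. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\rho$ satisfies \post{-S}.
\item[(ii)] Every extension of $\rho$ satisfying \post{-P} and \post{-I} satisfies \post{-D}.
\end{enumerate}
If they fail, then $\rho$ has a nowhere dictatorial extension satisfying \post{-P} and \post{-I}.
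\end{theorem}

The nowhere dictatorial operator that we construct breaks ties even when all the agents share them, so it violates Unanimity. The next theorem shows that this is unavoidable as soon as one state has three levels.

\begin{theorem}[Impossibility under Unanimity]\label{unan}
Let $\rho$ be a revision satisfying \post{-TD}.
\begin{enumerate}
\item[(i)] Suppose that \post{-G} holds. An extension of $\rho$ satisfies \post{-U} and \post{-I} iff every society $N$ has distinct members $d_1,\dots,d_k$, with $k\geq1$, and signs $\varepsilon_2,\dots,\varepsilon_k\in\{1,-1\}$ such that, for all $N$-profiles,
\[
{\succeq_\Phi}=\lex\big(\succeq_{E_{d_1}},\succeq_{E_{d_2}}^{\varepsilon_2},\dots,\succeq_{E_{d_k}}^{\varepsilon_k}\big).
\]
In particular, every such extension satisfies \post{-D}.
\item[(ii)] If \post{-G} fails, then $\rho$ has a nowhere dictatorial extension satisfying \post{-U}, \post{-P} and \post{-I}.
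\end{enumerate}
\end{theorem}

Finally we turn to \post{6}, which is part of the definition of the fusion and quasifusion operators of \cite{MP16}. It implies the Maximality Condition, so the next theorem covers every revision for which \post{6} can hold. An extension is \emph{serial} if each society has an enumeration $d_1,\dots,d_n$ of all its members such that ${\succeq_\Phi}=\lex(\succeq_{E_{d_1}},\dots,\succeq_{E_{d_n}})$ for all its profiles.

\begin{theorem}[Impossibility under (ESF6)]\label{cons}
Let $\rho$ be a revision satisfying the Maximality Condition. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\rho$ satisfies \post{-G} and $\Gamma_\rho$ is strongly connected.
\item[(ii)] The extensions of $\rho$ satisfying \post{6} and \post{-I} are exactly the serial ones.
\item[(iii)] Every extension of $\rho$ satisfying \post{6} and \post{-I} satisfies \post{-D}.
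\end{enumerate}
If they fail, then $\rho$ has a nowhere dictatorial extension satisfying \post{6}, \post{-U}, \post{-P} and \post{-I}.
\end{theorem}

\section{Concrete examples of revisions}\label{examples}

\subsection{Formulas as epistemic states}

Take as states the consistent formulas modulo equivalence, identified with the nonempty sets $A\subseteq\W$. The revisions $A\mapsto{\succeq_A}$ satisfying the Maximality Condition are the faithful assignments of Katsuno and Mendelzon \cite{KM91}, and we call them \emph{KM revisions}. Let $\oplus$ be coordinatewise addition modulo $2$. A KM revision is \emph{polarity invariant} if, for all $A$, $a$, $b$ and $v$,
\[
a\succeq_A b\quad\text{iff}\quad a\oplus v\ \succeq_{A\oplus v}\ b\oplus v .
\]
This is a form of language independence (compare \cite{MS14}): replacing some variables by their negations does not affect the revision.

\begin{proposition}\label{polarity}
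Every polarity invariant KM revision satisfies \post{-TD}.
\end{proposition}

Together with the three theorems, this gives the following.

\begin{corollary}\label{cor}
Let $\rho$ be a polarity invariant KM revision other than the drastic one, and consider its extensions satisfying \post{-I}. Those satisfying \post{-U} are dictatorial, and those satisfying \post{6} are serial. Those satisfying \post{-P} are all dictatorial iff $\rho$ satisfies \post{-S}.
\end{corollary}

\subsection{Behavior of the examples}

Give each variable a positive weight, and let $d(a,b)$ be the total weight of the variables on which $a$ and $b$ differ. Ranking the interpretations by increasing distance $d(\cdot,A)$ defines a polarity invariant KM revision. It satisfies \post{-G}, because changing zero, one and then two variables gives three different distances. So Corollary~\ref{cor} applies. Separation, however, depends on the weights.

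\begin{example}[Dalal's revision]
Let all the weights be $1$. If $a$ and $c$ differ in one variable, then $d(a,A)$ and $d(c,A)$ are integers differing by at most $1$. Hence nothing separates $(a,c)$, and \post{-S} fails.
\end{example}

\begin{example}[Three variables with weights $2,3,4$]
If $d(a,c)\geq3$, the state $\{a\}$ shows that $a\oplus100$ separates $(a,c)$. By invariance, the only other pair to check is $(000,100)$, and the state $\{010\}$ realizes $000|011|100$. So \post{-S} holds.

However, $000|110|100$ is not realized, so \post{-SD} fails. Indeed, the three distances to $A$ would be $k$, $k+1$ and $k+2$. A point of $A$ nearest to $000$ would be strictly farther from both $110$ and $100$, so it would be $000$ or $001$, and $k\in\{0,4\}$. The value $k=0$ is impossible because no distance equals $1$. If $k=4$, then $A$ contains the only point at distance $5$ from $110$, which is $000$, and this contradicts $k=4$.
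\end{example}

The next example shows, for every number of variables from two on, that Theorem~\ref{main} reaches domains where arguments based on free triples cannot start.

\begin{example}[A cyclic revision]
Identify $\W$ with the integers modulo $m=|\W|\geq4$, and define a KM revision as follows. The state $\{x\}$ has three levels: $x$, then $x+1$, then the rest. The state $\{x-1,x\}$ has three levels: its two models on top, $x+1$ at the bottom, and the rest in between. All other states have at most two levels.

The first family separates every $(x,y)$ with $y\neq x+1$, and the second separates $(x,x+1)$. The pattern $a|bc$ is realized by $A=\W\setminus\{b,c\}$, except when $m=4$ and $A=\{x-1,x\}$, in which case it is realized by $\{x-1\}$. Thus \post{-TD} and \post{-S} hold.

If $x|y|z$ is realized, then $y=x+1$ or $z\in\{x+1,x+2\}$. So if both $x|y|z$ and $x|z|y$ are realized, then $x+1\in\{y,z\}$. A triple carrying all six strict patterns would therefore be closed under adding $1$, which is impossible for $m\geq4$.
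\end{example}

Our last example shows that the Maximality Condition cannot replace \post{-TD} in Theorems \ref{main} and~\ref{unan}.

\begin{example}[An extreme interpretation]\label{extreme}
Fix $s\in\W$. Let the states be the total preorders in which $s$ is either maximal or alone in the lowest level. Let $\mods{E}$ be the top level of $E$, and let $\rho$ be the identity. Every nonempty set is a top level, and the Maximality Condition holds. The linear orders with $s$ first or last give \post{-S}. Neither $c|s|b$ nor $c|sb$ is ever realized, so no arc of $\Gamma_\rho$ leaves the set of pairs $(c,s)$. By Theorem~\ref{cons} there is a nowhere dictatorial extension satisfying \post{6}, \post{-U}, \post{-P} and \post{-I}.
\end{example}

Table~\ref{tab} gathers these facts. None of the five revisions satisfies \post{-SD}.

\begin{table}[h]
\centering
\caption{Domain postulates, and the postulates that force a dictator together with \post{-I}}\label{tab}
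\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|ccc|ccc}
\hline
 & \multicolumn{3}{c|}{Satisfies} & \multicolumn{3}{c}{Dictator forced by}\\
Revision & \post{-TD} & \post{-G} & \post{-S} & \post{-P} & \post{-U} & \post{6}\\
\hline
Drastic & \yes & \no & \no & \no & \no & \no\\
Dalal & \yes & \yes & \no & \no & \yes & \yes\\
Weights $2,3,4$ & \yes & \yes & \yes & \yes & \yes & \yes\\
Cyclic & \yes & \yes & \yes & \yes & \yes & \yes\\
Extreme & \no & \yes & \yes & \no & \no & \no\\
\hline
\end{tabular}
\end{table}

\section{Final remarks and perspectives}\label{final}

Given the clauses of Standard Domain on ties, we have found exactly how much of the remaining clause is needed for impossibility: Separation under Pareto (Theorem~\ref{main}) and Gradation under Unanimity (Theorem~\ref{unan}). Under \post{6} the answer covers all revisions satisfying the Maximality Condition (Theorem~\ref{cons}). Each criterion can be checked in time polynomial in $|\W|$ from the list of realized patterns. The examples show that the impossibility does not depend on complex epistemic states, since it already arises for formulas over two variables.

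We have no criterion for Pareto or Unanimity when \post{-TD} fails. Example~\ref{extreme} shows that Separation is not sufficient in that case. Our proofs also use the flat pattern $abc$, so we make no claim about variants of Standard Domain that omit it.

The proof of Proposition~\ref{two} uses the finiteness of $\W$, and it would be interesting to know what replaces Separation for infinite languages. Another natural problem is to describe all the operators satisfying Pareto and Independence that extend Dalal's revision.

\begin{thebibliography}{99}

\bibitem{Ar63} K.~J. Arrow. \emph{Social Choice and Individual Values}. Second edition, Yale University Press, 1963.

\bibitem{BKPP00} S. Benferhat, S. Konieczny, O. Papini, and R. Pino P\'erez. Iterated revision by epistemic states: Axioms, semantics and syntax. In \emph{ECAI}, pages 13--17, 2000.

\bibitem{BB20} F. Brandl and F. Brandt. Arrovian aggregation of convex preferences. \emph{Econometrica}, 88, 2020. arXiv:1703.05519.

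\bibitem{BCT15} F. Busetto, G. Codognato, and S. Tonin. Nondictatorial Arrovian social welfare functions: An integer programming approach. In \emph{Individual and Collective Choice and Social Welfare}. Springer, 2015.

\bibitem{BCT18} F. Busetto, G. Codognato, and S. Tonin. Integer programming on domains containing inseparable ordered pairs. \emph{Research in Economics}, 72, 2018.

\bibitem{Da88} M. Dalal. Investigations into a theory of knowledge base revision. In \emph{AAAI}, pages 475--479, 1988.

\bibitem{In64} K. Inada. A note on the simple majority decision rule. \emph{Econometrica}, 32:525--531, 1964.

\bibitem{KM77} E. Kalai and E. Muller. Characterization of domains admitting nondictatorial social welfare functions and nonmanipulable voting procedures. \emph{Journal of Economic Theory}, 16:457--469, 1977.

\bibitem{KMS79} E. Kalai, E. Muller, and M.~A. Satterthwaite. Social welfare functions when preferences are convex, strictly monotonic, and continuous. \emph{Public Choice}, 34:87--97, 1979.

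\bibitem{KR78} E. Kalai and Z. Ritz. An extended single peak condition in social choice. Discussion paper, Northwestern University, 1978.

\bibitem{KM91} H. Katsuno and A.~O. Mendelzon. Propositional knowledge base revision and minimal change. \emph{Artificial Intelligence}, 52:263--294, 1991.

\bibitem{KP02} S. Konieczny and R. Pino P\'erez. Merging information under constraints: A logical framework. \emph{Journal of Logic and Computation}, 12:773--808, 2002.

\bibitem{LW11} M. Le Breton and J.~A. Weymark. Arrovian social choice theory on economic domains. In \emph{Handbook of Social Choice and Welfare}, volume 2. North-Holland, 2011.

\bibitem{LR57} R.~D. Luce and H. Raiffa. \emph{Games and Decisions}. Wiley, 1957.

\bibitem{MM15} F. Maniquet and P. Mongin. Approval voting and Arrow's impossibility theorem. \emph{Social Choice and Welfare}, 44:519--532, 2015.

\bibitem{MS14} P. Marquis and N. Schwind. Lost in translation: Language independence in propositional logic -- application to belief change. \emph{Artificial Intelligence}, 206:1--24, 2014.

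\bibitem{MP16} A. Mata D\'iaz and R. Pino P\'erez. Impossibility in belief merging. arXiv:1606.04589, June 2016. Journal version in \emph{Artificial Intelligence}, 251:1--34, 2017. Postulates and numbering are taken from the arXiv version.

\bibitem{MT12} E. Mossel and O. Tamuz. Complete characterization of functions satisfying the conditions of Arrow's theorem. \emph{Social Choice and Welfare}, 39, 2012. arXiv:0910.2465.

\bibitem{OS07} U. Ozdemir and M.~R. Sanver. Dictatorial domains in preference aggregation. \emph{Social Choice and Welfare}, 28:61--76, 2007.

\bibitem{SS06} T. Sakai and M. Shimoji. Dichotomous preferences and the possibility of Arrovian social choice. \emph{Social Choice and Welfare}, 26:435--445, 2006.

\bibitem{Se70} A.~K. Sen. \emph{Collective Choice and Social Welfare}. Holden-Day, 1970.

\bibitem{STV03} J. Sethuraman, C.-P. Teo, and R.~V. Vohra. Integer programming and Arrovian social welfare functions. \emph{Mathematics of Operations Research}, 28:309--326, 2003.

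\end{thebibliography}

\appendix

\section{Proofs}\label{proofs}

Throughout, $\succeq_i$ is the preorder of agent $i$ and $\succeq$ is the outcome of the rule. Giving an agent a realized pattern means giving her any member of $\D$ with that restriction. The outcome on the triple does not depend on this choice.

\proofof{Proposition \ref{rules}}
The first assertion is Proposition~\ref{rep}(iv). For the converse, define $\succeq_\Phi$ by $\rho$ when there is one agent. When there are $n\geq2$ agents, apply the chosen rule to their preorders, listed in increasing order of the agents. Equivalent profiles receive the same preorder. Let $\nabla(\Phi,E)$ be any state whose set of models is $\max(\mods{E},\succeq_\Phi)$. By Proposition~\ref{rep}, $\nabla$ is an extension of $\rho$ satisfying \post{-I}.

The assertions on \post{-P}, \post{-U} and \post{-D} follow from Proposition~\ref{rep}, because every sign vector occurs, and every constant sign vector occurs at a profile of equal states.

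Now assume the Maximality Condition. Suppose that \post{6} holds. Give the agents of $X$ a state with the single model $a$, and the others a state with models $a,b$. The sign vector on $(a,b)$ is $\one_X$. The top level of the outcome is $\{a\}$ if $X\neq\emptyset$ and $\{a,b\}$ otherwise, so the rule is strongly Paretian. Conversely, let the rule be strongly Paretian and let $a\in A=\bigcap_i\mods{E_i}$. For $b\neq a$, the sign vector on $(a,b)$ is $\one_X$ with $X=\{i:b\notin\mods{E_i}\}$. Hence $a\simeq b$ if $b\in A$, and $a\succ b$ otherwise. So the top level of the outcome is $A$.\qed

\proofof{Proposition \ref{two}}
Let $F$ be a Paretian rule for $\{1,2\}$. Until Step~5 we assume that all its outcomes are linear orders. For $\{i,j\}=\{1,2\}$, define two relations saying that $i$ is overruled, by opposition or by a tie:
\begin{itemize}
\item $O_i(a,b)$ holds if the outcome is $b\succ a$ when $a\succ_i b$ and $b\succ_j a$;
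\item $T_i(a,b)$ holds if the outcome is $b\succ a$ when $a\succ_i b$ and $a\simeq_j b$.
\end{itemize}
Put $O=O_1\cap O_2$ and $T=T_1\cap T_2$. Write $a\sqsubset b$ if the outcome is $b\succ a$ when both agents tie $a$ and $b$. Giving both agents the pattern $abc$ shows that $\sqsubset$ is transitive, so it is a strict linear order on $\W$. The following facts hold for all distinct $a,b,c$.

\begin{description}
\item[(A)] \emph{$O_i(a,b)$ and $O_j(b,a)$ are incompatible.} They prescribe opposite outcomes for the same signs.

\item[(B)] \emph{$T_i(a,b)$ and $T_j(b,c)$ are incompatible.} Give $i$ the pattern $a|bc$ and $j$ the pattern $ab|c$. We would get $c\succ b\succ a$, whereas Pareto gives $a\succ c$.

\item[(C)] \emph{Let $Q$ be one of $O_1,O_2,T_1,T_2$, and suppose $Q(a,b)$. If $b\sqsubset c$ then $Q(a,c)$, and if $c\sqsubset a$ then $Q(c,b)$.} Let the agents compare $a$ and $b$ as in the definition of $Q$. In the first case let both tie $c$ with $b$; the outcome is $c\succ b\succ a$. In the second let both tie $c$ with $a$; the outcome is $b\succ a\succ c$. The required patterns are realized by \post{-TD}.

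\item[(D)] \emph{If $O_1$ and $O_2$ are nonempty, then so is $O$, and likewise for $T$.} Let $s$ and $t$ be the least and greatest elements for $\sqsubset$. It suffices to show that $Q(a,b)$ implies $Q(s,t)$ for each $Q$ as in (C). If $b\neq s$, use (C) to lower $a$ to $s$ and then raise $b$ to $t$. If $b=s$, first raise $b$ to any element outside $\{a,s\}$.
\end{description}

In a linear order, $c\succ a$ implies $b\succ a$ or $c\succ b$. Applying this to the profiles listed below gives seven implications. In (R3) and (R4), Pareto excludes one of the two alternatives.
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}l}
 & \text{agent } i & \text{agent } j & \text{implication}\\ \hline
\text{(R1)} & a|bc & b|ac & T_i(a,c)\Rightarrow O_i(a,b)\text{ or }T_j(b,c)\\
\text{(R2)} & ab|c & ac|b & T_i(a,c)\Rightarrow T_j(a,b)\text{ or }O_i(b,c)\\ \hline
\text{(R3)} & a|b|c & b|ac & T_i(a,c)\Rightarrow O_i(a,b)\\
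\text{(R4)} & a|b|c & ac|b & T_i(a,c)\Rightarrow O_i(b,c)\\
\text{(R5)} & a|b|c & abc & T_i(a,c)\Rightarrow T_i(a,b)\text{ or }T_i(b,c)\\
\text{(R6)} & a|b|c & bc|a & O_i(a,c)\Rightarrow O_i(a,b)\text{ or }T_i(b,c)\\
\text{(R7)} & a|b|c & c|ab & O_i(a,c)\Rightarrow T_i(a,b)\text{ or }O_i(b,c)
\end{array}
\]
By \post{-TD}, (R1) and (R2) hold for every triple, and (R3)--(R7) hold whenever $b$ separates $(a,c)$.

\smallskip\noindent\emph{Step 1: $O$ is acyclic.}
By (A), $O$ is asymmetric. Suppose $O(a,b)$ and $O(b,c)$, so that $a\neq c$. If $c\sqsubset a$, then (C) gives $O(c,b)$, contradicting asymmetry. Hence $a\sqsubset c$. An $O$-cycle $(a_l)$ indexed modulo $k$ would thus give $a_0\sqsubset a_2\sqsubset\dots\sqsubset a_{2k}=a_0$, which is absurd.

Since $\W$ is finite, there is a function $r:\W\to\mathbb N$ with $r(a)<r(b)$ whenever $O(a,b)$. Call $r(c)-r(a)$ the \emph{length} of $(a,c)$. If $O(a,b)$ and $O(b,c)$, then both pairs are shorter than $(a,c)$.

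\smallskip\noindent\emph{Step 2: $T$ is empty.}
Otherwise take $(a,c)\in T$ of least length, and let $b$ separate it. By (R3) and (R4) for both agents, $O(a,b)$ and $O(b,c)$. These pairs are shorter, so neither belongs to $T$. Choose $i$ such that $T_i(a,b)$ fails. Then $T_i(b,c)$ holds by (R5). By (B) with the agents exchanged, $T_j(a,b)$ fails, so $T_j(b,c)$ holds by (R5). Thus $(b,c)\in T$, a contradiction.

By (D), one of $T_1,T_2$ is empty. We name the agents so that $T_1=\emptyset$.

\smallskip\noindent\emph{Step 3: $O$ is empty.}
Otherwise take $(a,c)\in O$ of least length, and let $b$ separate it. As $T_1=\emptyset$, (R6) and (R7) give $O_1(a,b)$ and $O_1(b,c)$. By (A), both $O_2(b,a)$ and $O_2(c,b)$ fail. Now take $i=2$, and apply (R1) to the triple $(b,a,c)$ and (R2) to the triple $(a,c,b)$:
\[
T_2(b,c)\Rightarrow O_2(b,a)\text{ or }T_1(a,c),\qquad
T_2(a,b)\Rightarrow T_1(a,c)\text{ or }O_2(c,b).
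\]
Both conclusions are false, so $T_2(b,c)$ and $T_2(a,b)$ fail. Then (R6) and (R7) give $O_2(a,b)$ and $O_2(b,c)$. Hence $(a,b)$ and $(b,c)$ are shorter members of $O$, a contradiction.

\smallskip\noindent\emph{Step 4: there is a dictator.}
By (D), $O_i=\emptyset$ for some $i$. By \post{-S} and (R3), also $T_i=\emptyset$. So a strict preference of $i$ prevails when the other agent opposes it or is indifferent. By Pareto it also prevails when the other agent shares it.

\smallskip\noindent\emph{Step 5: outcomes with ties.}
Let $F$ be any Paretian rule for two agents, and fix a linear order $L$ on $\W$. Both $\lex(F,L)$ and $\lex(F,L^{-1})$ are Paretian rules with linear outcomes, so they have dictators $d$ and $d'$. Suppose $d\neq d'$. Take $b$ above $a$ in $L$, and a profile with $a\succ_d b$ and $b\succ_{d'}a$. Since $\lex(F,L)$ puts $a$ above $b$, the rule $F$ puts $a$ strictly above $b$. Then so does $\lex(F,L^{-1})$, against the preference of $d'$. Hence $d=d'$. Whenever $a\succ_d b$, both refinements put $a$ above $b$, so $F$ does so strictly.\qed

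\proofof{Proposition \ref{reduction}}
We argue by induction on $n=|N|$. The cases $n\leq2$ are immediate. Let $F$ be a Paretian rule for $N=\{1,\dots,n\}$, with $n\geq3$. For $k\in N$, let $F^k$ be the two-agent rule obtained by giving all the members of $N\setminus\{k\}$ the same preorder. It is Paretian, so its dictator is either $k$ or the block $N\setminus\{k\}$.

\smallskip\noindent\emph{Case 1: for some $k$, the block is the dictator of $F^k$.}
Since the outcome on a pair depends only on the signs, every strict preference shared by $N\setminus\{k\}$ prevails in $F$. So for each $R\in\D$, freezing the preorder of $k$ at $R$ gives a Paretian rule for $N\setminus\{k\}$. By induction it has a dictator $d(R)$.

If $R$ and $R'$ agree on some $\{a,b\}$, the two frozen rules have the same function $f_{ab}$. Then $d(R)=d(R')$, because two different agents could be given opposite signs on $(a,b)$. Fix distinct $a,b,c$ and some $R_0\in\D$ realizing $abc$. Given $R$, one of the patterns $a|bc$, $abc$, $bc|a$ agrees with $R$ on $\{a,b\}$, and it agrees with $R_0$ on $\{b,c\}$. This pattern is realized, so $d(R)=d(R_0)$. Hence $d(R_0)$ is a dictator of $F$.

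\smallskip\noindent\emph{Case 2: every $k$ is the dictator of $F^k$.}
Then a strict preference of any agent prevails whenever all the others have a common sign on that pair. We show that this is impossible.

If $n\geq4$, identify agents $1$ and $2$. By induction the resulting rule has a dictator. Choose $k\in\{3,4\}$ different from that dictator. When $k$ strictly prefers $a$ to $b$ and all the others strictly prefer $b$ to $a$, both $k$ and the dictator must prevail, a contradiction.

If $n=3$, consider the profile $(a|bc,\ bc|a,\ ab|c)$. Agent $3$ prevails on $\{b,c\}$ and agent $2$ on $\{a,c\}$, so $b\succ c\succ a$. At the profile $(ac|b,\ b|ac,\ ab|c)$, agent $3$ prevails on $\{a,c\}$ and agent $1$ on $\{b,c\}$, so $a\succ c\succ b$. Both profiles have the sign vector $(1,-1,0)$ on $(a,b)$, a contradiction.\qed

\proofof{Theorem \ref{main}}
Propositions \ref{rules}, \ref{two} and \ref{reduction} show that (i) implies (ii).

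Suppose that (i) fails, and let $(s,t)$ be a pair that nothing separates. Fix a linear order $L$ with $t$ highest and $s$ lowest. For $R\in\D$ put $R^*=\lex(R,L)$. If $s$ is above $z$ in $R^*$, then it is strictly above $z$ in $R$. Likewise, if $z$ is above $t$ in $R^*$, then it is strictly above $t$ in $R$. Consequently, whenever $s$ is above $t$ in $R^*$, the two are adjacent in $R^*$.

For $n\geq2$, let $F(R_1,\dots,R_n)$ be $R_1^*$, with one exception: if $s\succ_1 t$ and some agent does not strictly prefer $s$ to $t$, exchange the adjacent elements $s$ and $t$. The outcome is a linear order. On every two-element set other than $\{s,t\}$ it agrees with $R_1^*$, and it has $s\succ t$ exactly when all the agents do. So $F$ is a Paretian rule. An agent who strictly prefers $s$ to $t$ loses when the others oppose her, so there is no dictator. Proposition~\ref{rules} gives the required extension, and (ii) fails.\qed

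\proofof{Theorem \ref{unan}}
(i) An assignment of the displayed form satisfies the conditions in Proposition~\ref{rep}(ii), (iv) and (v). For the converse, let $F$ be a unanimous rule for $N$.

By \post{-TD}, for any $u$ there is a profile with sign vector $u$ on $(a,b)$ in which everybody ties $b$ and $c$. The outcome also ties $b$ and $c$, so $f_{ab}(u)=f_{ac}(u)$. Hence $f_{ab}=f_{ac}$, and therefore $f_{ba}=f_{ca}$. Changing one entry at a time, we see that all the $f_{ab}$ equal a single function $f$, and that $f(-u)=-f(u)$.

Let $u*v$ be the vector with entries $\sgn(u_i+v_i)$. We claim that, if at most one agent has $u_i=v_i\neq0$, then
\begin{equation}\label{comp}
f(u)\geq0\ \text{ and }\ f(v)\geq0\quad\Longrightarrow\quad f(u*v)=\max\{f(u),f(v)\}.
\end{equation}
By \post{-G}, we can name three interpretations so that $a|b|c$ is realized, or, if the exceptional agent exists and has $u_i=v_i=-1$, so that $c|b|a$ is realized. Give each agent the pattern whose signs on $(a,b)$, $(b,c)$ and $(a,c)$ are $u_i$, $v_i$ and $\sgn(u_i+v_i)$. For the exceptional agent this is the chosen strict pattern. For every other agent it is a pattern with a tie, so it is realized. Transitivity of the outcome gives \eqref{comp}. Since $f$ is odd, the analogous statement with $\leq0$ and $\min$ also holds.

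Let $e_i=\one_{\{i\}}$ and $\sigma_i=f(e_i)$. If $\sigma_i=0$ and $u_i=0$, these two statements give $f(u\pm e_i)=f(u)$. So $f$ ignores the agents with $\sigma_i=0$, and we may restrict attention to vectors supported on $K=\{i:\sigma_i\neq0\}$. For $i\in K$ put $g_i=\sigma_ie_i$, so that $f(g_i)=1$.

Let $i,j\in K$ be distinct. We have $(g_i-g_j)*g_i=g_i-g_j$, so by \eqref{comp}, $f(g_i-g_j)\geq0$ implies $f(g_i-g_j)=1$. Say that $i$ \emph{precedes} $j$ in that case. As $f$ is odd, exactly one of $i,j$ precedes the other. For distinct $i,j,l$ we have $(g_i-g_j)*(g_j-g_l)=g_i-g_l$, so precedence is transitive. List $K$ in this order as $d_1,\dots,d_k$.

Let $u\neq0$ be supported on $K$, let $d$ be the first agent in its support, and suppose $u_d=\sigma_d$. Start from $g_d$ and treat the other agents $j$ in the support one at a time. Combine the current vector by $*$ with $g_j$ if $u_j=\sigma_j$, and with $g_d-g_j$ if $u_j=-\sigma_j$. At each step the two supports meet at most in $d$, so the value of $f$ remains $1$ by \eqref{comp}. The final vector is $u$. Using oddness for the case $u_d=-\sigma_d$, we obtain $f(u)=\sigma_du_d$ in general. Finally, $f(\one_N)=1$ gives $k\geq1$ and $\sigma_{d_1}=1$. This is the displayed form, with $\varepsilon_l=\sigma_{d_l}$.

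\smallskip
(ii) If \post{-G} fails, each member of $\D$ has at most two levels. Rank the interpretations by the number of agents who place them in their top level. The difference between the scores of $a$ and $b$ is the sum of the individual signs on $(a,b)$. So this is a rule, with $f_{ab}(u)=\sgn\sum_iu_i$. It is strongly Paretian, and for $n\geq2$ it has no dictator. We conclude by Proposition~\ref{rules}.\qed

\proofof{Theorem \ref{cons}}
Recall that all patterns $abc$ and $ab|c$ are realized.

\smallskip\noindent\textbf{(i)$\Rightarrow$(ii).}
A serial extension is given by strongly Paretian rules, so it satisfies \post{6} and \post{-I}. Conversely, let $F$ be a strongly Paretian rule for $N$.

Suppose that $c|a|b$ or $c|ab$ is realized, and fix $u$. Give this pattern to the agents with $u_i=1$, give $abc$ to those with $u_i=0$, and give $ab|c$ to those with $u_i=-1$. The sign vectors on $(c,a)$ and $(c,b)$ both equal $u$. Everybody has $a\succeq_i b$, so $a\succeq b$, and thus $f_{ca}(u)\leq f_{cb}(u)$. Applying this to $-u$ gives $f_{bc}(u)\leq f_{ac}(u)$. So the functions are nondecreasing along the arcs of $\Gamma_\rho$. By strong connectivity they all equal a single function $f$, which is odd.

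For disjoint $X,Y\subseteq N$ write $X\rhd Y$ if $f(\one_X-\one_Y)=1$. Fix a realized pattern $a|b|c$, and let $X,Y,Z$ be pairwise disjoint. In the three profiles below, all remaining agents receive $abc$.
\begin{enumerate}
\item[(a)] \emph{If $X\neq\emptyset$ and $f(\one_X-\one_Y)\geq0$, then $X\cup Z\rhd Y$.} Give $X$, $Y$, $Z$ the patterns $a|b|c$, $bc|a$, $ab|c$. Then $a\succeq b$ by hypothesis, and $b\succ c$ because $F$ is strongly Paretian. The sign vector on $(a,c)$ is $\one_{X\cup Z}-\one_Y$.
\item[(b)] \emph{If $X\rhd Y$ and $Y\rhd Z$, then $X\rhd Z$.} Give $X$, $Y$, $Z$ the patterns $bc|a$, $ac|b$, $ab|c$. The hypotheses give $b\succ a$ and $c\succ b$. The sign vector on $(c,a)$ is $\one_X-\one_Z$.
\item[(c)] \emph{If $X\cup Z\rhd Y$ and $X\rhd Z$, then $X\rhd Y$.} Give $X$, $Y$, $Z$ the patterns $a|b|c$, $bc|a$, $ac|b$. The hypotheses give $a\succ b$ and $b\succ c$. The sign vector on $(a,c)$ is $\one_X-\one_Y$.
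\end{enumerate}
By (a) with $Z=\emptyset$ and by oddness, exactly one of $X\rhd Y$ and $Y\rhd X$ holds for disjoint nonempty $X$ and $Y$. By (b), we can list the agents as $d_1,\dots,d_n$ with $\{d_k\}\rhd\{d_l\}$ for $k<l$.

We show by induction on $|Y|$ that $\{d\}\rhd Y$ whenever all the members of $Y$ come after $d$. This is clear if $|Y|\leq1$. Otherwise split $Y$ into nonempty parts $X$ and $Z$, named so that $X\rhd Z$. If $Y\rhd\{d\}$, then (c) gives $X\rhd\{d\}$, contrary to the induction hypothesis. So $\{d\}\rhd Y$.

By (a), it follows that $f(u)=1$ whenever the first nonzero entry of $u$, in the order $d_1,\dots,d_n$, is $1$. Since $f$ is odd, $F$ is $\lex(\succeq_{d_1},\dots,\succeq_{d_n})$.

\smallskip\noindent\textbf{(ii)$\Rightarrow$(iii).} The agent $d_1$ is a dictator.

\smallskip\noindent\textbf{(iii)$\Rightarrow$(i), and the last assertion.}
Suppose that (i) fails. By Proposition~\ref{rules}, it suffices to find a strongly Paretian rule without a dictator for each $n\geq2$. If \post{-G} fails, take the rule in the proof of Theorem~\ref{unan}(ii), whose construction does not use \post{-TD}.

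Otherwise $\Gamma_\rho$ is not strongly connected, so there is a nonempty proper set $H_1$ of vertices that no arc leaves. Put $H_2=\{(a,b):(b,a)\notin H_1\}$, which is also nonempty and proper. By definition, $(x,y)\to(x',y')$ is an arc iff $(y',x')\to(y,x)$ is an arc. Hence no arc leaves $H_2$ either.

Define a total relation $\succeq$ from $\succeq_1$ and $\succeq_2$ as follows. If both agents have $a\succeq_i b$, put $a\succeq b$, with a tie exactly when both are indifferent. If there is a conflict, say $a\succ_i b$ and $b\succ_j a$, put $a\succ b$ when $(a,b)\in H_i$ and $b\succ a$ otherwise. The definition of $H_2$ makes this consistent.

Suppose that $\succeq$ is not transitive. Then there are distinct $a,b,c$ with $a\succeq b\succeq c\succeq a$ and at least one strict comparison. There are two cases.
\begin{itemize}
\item \emph{Both agents weakly support one of the three comparisons.} After a cyclic renaming, both have $a\succeq_i b$. If $c\simeq a$, both tie $c$ and $a$, so both have $c\succeq_i b$, and then $b\succeq c$ forces both to have the pattern $abc$. If $b\simeq c$, both have $a\succeq_i c$, and then $c\succeq a$ forces the same. Either way no comparison would be strict. Hence $b\succ c\succ a$. Some agent $i$ therefore has $c\succ_i a\succeq_i b$. Since $b\succ c$, the other agent has $a\succeq_j b\succ_j c$. So $(c,a)\in H_i$ and $(c,b)\notin H_i$. But the pattern of $i$ gives an arc $(c,a)\to(c,b)$, a contradiction.
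\item \emph{Each comparison is strictly opposed by one agent.} Then it is strictly supported by the other. Some agent $i$ supports two of the three, so after a cyclic renaming $a\succ_i b\succ_i c$ and $c\succ_j b\succ_j a$. Thus $(a,b)\in H_i$ and $(a,c)\notin H_i$. But the pattern of $i$ gives an arc $(a,b)\to(a,c)$, a contradiction.
\end{itemize}
We have thus defined a strongly Paretian rule $G$ for two agents. For $n$ agents take $\lex\big(G(\succeq_1,\succeq_2),\succeq_3,\dots,\succeq_n\big)$, which is again a strongly Paretian rule. Each $i\in\{1,2\}$ loses a conflict with the other on a pair outside $H_i$, and every further agent loses when opposed by both $1$ and $2$. So there is no dictator.\qed

\proofof{Proposition \ref{polarity}}
The Maximality Condition provides the patterns $abc$ and $ab|c$. For $a|bc$, take $A=\W\setminus\{b,c\}$ and $v=b\oplus c$. Adding $v$ exchanges $b$ and $c$, so $A\oplus v=A$. By invariance, $b\succeq_A c$ iff $c\succeq_A b$, and hence $b\simeq_A c$. As $a\in A$, the state $A$ realizes $a|bc$.\qed

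\end{document}
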